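\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\var{\operatorname{var}}

\title{Closing Jensen's Gap for Heavy-Tailed Weights\\ with Applications to Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithm of an average of $K$ importance weights underestimates the log-likelihood by Jensen's gap, which is typically of order $1/K$. Known corrections give up the lower bound property, have a heavy-tailed random cost, or need prior knowledge of the likelihood. In this paper, we determine the cost of removing the gap when the weights are unbounded. For a fixed budget, we construct an objective that is a lower bound for every weight distribution, and whose gap is exponentially small in $K$ whenever some moment of order above one is finite. If the relative second moment of the weights is at most $\rho$ and the one-sample gap is at most $\Delta$, then $\Theta(\rho\log(\Delta/\varepsilon))$ samples are necessary and sufficient for gap $\varepsilon$ with bounded mean squared error. Below two moments the optimal budget becomes polynomial in $1/\varepsilon$, and we find it up to constants. For a random budget, we give one estimator that is exactly unbiased and has finite variance for every finite-variance weight distribution. To first order it is as efficient as the logarithm of the sample mean. The tail of its cost can decay at any subexponential rate, and we prove that an exponential rate is impossible.
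\end{abstract}

\section{Introduction}

The likelihood of a latent variable model is usually available only as an expectation. If $Z$ is drawn from a proposal $q$, then the weight $W=p(x,Z)/q(Z)$ has mean $\mu=p(x)$, whereas learning and model comparison require $\log\mu$. The standard substitute is the logarithm of the mean $\overline W_K$ of $K$ independent weights. It falls short by \textit{Jensen's gap}
\begin{equation}\label{eq:iwae}
\log\mu-\E\log\overline W_K=\frac{\var W}{2\mu^2K}+o\Big(\frac1K\Big),
\end{equation}
where the expansion holds under moment assumptions \cite{maddison,nowozin,domke}. The case $K=1$ is the evidence lower bound (ELBO) of variational autoencoders \cite{kingma}, and general $K$ gives the objective of importance-weighted autoencoders (IWAEs) \cite{burda}.

Attempts to remove this gap leave two questions open. The first concerns a fixed budget of $K$ weights. The jackknife reduces the bias to a higher power of $1/K$, but the result is no longer a lower bound \cite{nowozin}. This matters in training, since the optimizer can choose a proposal for which the objective overshoots. \textit{How small can the gap be for an objective that is a lower bound under every weight distribution?}

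The second question concerns a random budget, for which the gap can be exactly zero. Telescoping estimators \cite{luo,shi} have infinite variance or a cost of infinite variance. Taylor series estimators \cite{bcg,chopin} avoid both defects, but only if their expansion point exceeds a threshold that depends on the unknown distribution. A pilot run cannot guarantee this, which Chopin, Crucinio and Singh \cite[Section~3.1]{chopin} identify as a fundamental drawback. \textit{Is there one unbiased estimator with finite variance and light-tailed cost for all finite-variance weights?}

In this paper, we answer both questions and prove that the answers are optimal. We do not assume bounded weights, as this assumption already fails for a Gaussian proposal narrower than a Gaussian posterior. For a fixed budget, the gap can be exponentially small under any moment of order above one (Corollary~\ref{cor:exp}), and we find the optimal budget up to constants (Corollary~\ref{cor:tight}). With relative second moment $\rho$, the $\rho/\varepsilon$ samples that the IWAE needs for gap $\varepsilon$ are replaced by $\rho\log(1/\varepsilon)$. For a random budget $N$, the desired estimator exists with $\E e^{\psi(N)}<\infty$ for any prescribed sublinear $\psi$ (Theorem~\ref{thm:unbiased}), and it does not exist for linear $\psi$ (Theorem~\ref{thm:noexp}).

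\section{Related Work}\label{sec:relwork}

In the fixed-budget setting, the gap \eqref{eq:iwae} was studied in \cite{maddison,nowozin,domke}, and its effect on parameter estimates in \cite{cherief}. Taylor polynomials of odd order were used in \cite{bamler} to bound the likelihood itself. In \cite{mazur} they were used to bound Jensen's gap from both sides, by expanding at the mean or at a sample point. Those bounds contain the unknown mean, so they do not directly give an objective with an unbiased estimate. We also expand the logarithm at a sample point. Estimating the terms of an expansion by products of independent observations is a standard way to reduce bias \cite{bcg,zhou,koltchinskii}, although it does not control the sign of the bias. Our new step is to end the expansion at a stopping time and to bound the remainder by Jensen's inequality. This fixes the sign and limits the harm done by a poor expansion point.

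In the random-budget setting, most estimators truncate a series at random \cite{mcleish,rhee}, as we do. The series in \cite{bg,luo,shi} consist of differences of plug-in estimates, and their costs have polynomial tails. Those in \cite{bcg,chopin}, and in \cite{moka} for the reciprocal, are Taylor series. A comparison is given in \cite[Sections~1.3 and~4.1]{chopin}. We replace the Taylor series by a Newton interpolation series with independently estimated nodes, so that a bad node affects only one factor of each term.

Our impossibility results build on two known ideas. Bias lower bounds through polynomial approximation are standard in functional estimation \cite{jiao,wu}. The link between an exponential cost tail and analytic continuation was used for Bernoulli factories in \cite{nacu}.

\section{Theory}\label{sec:theory}

Throughout, $W_1,W_2,\ldots$ are independent copies of a weight $W$ with mean $\mu$. We write $\log_+=\max(\log,0)$ and $\|\cdot\|_r$ for the $L^r$ norm. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We first construct the lower bound, then estimate its gap and prove its optimality, and end with unbiased estimation.

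\subsection{General Lower Bound}\label{sec:general}

We call a law on $(0,\infty)$ \textit{admissible} if $W$ and $\log W$ are integrable, that is, if the likelihood and the ELBO are finite. A function $T\colon(0,\infty)^K\to\R$ is a \textit{$K$-sample lower bound} if, for every admissible law, $T=T(W_1,\ldots,W_K)$ is integrable and $\E T\le\log\mu$. Its \textit{gap} is $\log\mu-\E T$.

Our objective has integer parameters $\ell,m,n\ge1$ and a threshold $A\ge1$. Put $B=mA$. By a \textit{block mean} $X$ we mean the average of $\ell$ weights that are used nowhere else.
\begin{enumerate}
\item Let $c$ be the median of $2n+1$ block means (the median-of-means estimator, see, e.g., \cite{bubeck}).
\item Put $m_0=2n+1$ and $m_j=\lceil m/j^2\rceil$ for $1\le j\le n$. For $0\le j\le n$, let $V_j$ be the average of $\min(X/c,B)$ over $m_j$ new block means $X$.
\item Put $Y_0=1$ and $Y_j=\prod_{i=1}^j(1-V_i)$. Let $\sigma$ be the first $j\le n$ with $|Y_j|>A$, and let $\sigma=n$ if there is none.
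\end{enumerate}
The objective is
\begin{equation}\label{eq:T}
T=\log c-\sum_{j=1}^{\sigma-1}\frac{Y_j}{j}-|Y_\sigma|\,\Lambda,
\qquad \Lambda=1+\log_+\frac1{V_0}.
\end{equation}

\begin{thm}\label{thm:valid}
For every choice of the parameters, $T$ is a $K$-sample lower bound with $K\le(5n+2m+2)\ell$.
\end{thm}

\begin{proof}
The count follows from $\sum_{j=1}^nm_j\le n+2m$. Let $c'$ be the median of the block means used in $V_0$. It is an independent copy of $c$, and $V_0\ge\frac12\min(c'/c,B)$. Also $|Y_j|\le A$ for $j<\sigma$ and $|Y_\sigma|\le AB$. Hence
\begin{equation}\label{eq:crude}
\Lambda\le2+|\log c|+|\log c'|,\qquad |T|\le3nAB\,(1+|\log c|+|\log c'|).
\end{equation}
Both medians lie between the smallest and the largest weight, so $T$ is integrable.

For $v>0$ and $j\ge1$, define
\[
h_j(v)=\int_0^1\frac{s^{j-1}}{1-s+sv}\,ds .
\]
Direct integration gives
\begin{equation}\label{eq:h}
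(1-v)h_1(v)=-\log v,\qquad h_j(v)=\frac1j+(1-v)h_{j+1}(v).
\end{equation}
Moreover, $h_1$ is convex and $0<h_j(v)\le h_1(v)\le1+\log_+(1/v)$.

Now condition on $c$. The variables $V_0,\ldots,V_n$ are bounded and independent, with a common mean $v>0$ that satisfies $cv=\E\min(X,cB)\le\mu$. Put $M_0=-\log v$ and $M_j=\sum_{i=1}^{j-1}Y_i/i+Y_jh_j(v)$. By \eqref{eq:h},
\begin{equation}\label{eq:mart}
M_j-M_{j-1}=-Y_{j-1}(V_j-v)\,h_j(v),
\end{equation}
so $(M_j)$ is a martingale. We can rewrite \eqref{eq:T} as
\begin{equation}\label{eq:decomp}
T=\log(cv)-(M_\sigma-M_0)-S,\qquad S=|Y_\sigma|\Lambda-Y_\sigma h_\sigma(v).
\end{equation}
Optional stopping gives $\E(M_\sigma-M_0)=0$. By Jensen's inequality, $h_\sigma(v)\le h_1(v)\le\E h_1(V_0)\le\E\Lambda$. Since $\Lambda$ is independent of $(\sigma,Y_\sigma)$, we get $\E S\ge0$. Therefore $\E(T\mid c)\le\log(cv)\le\log\mu$.
\end{proof}

\subsection{Gap under Moment Conditions}\label{sec:upper}

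For $\alpha>1$ and $\rho,\Delta\ge1$, let $\cP(\alpha,\rho,\Delta)$ be the set of admissible laws with
\[
\E(W/\mu)^\alpha\le\rho^{\alpha-1},\qquad \E\log(\mu/W)\le\Delta .
\]
In a latent variable model, $\log\rho$ bounds the R\'enyi divergence of order $\alpha$ of the posterior from the proposal, and $\Delta$ bounds the gap of the ELBO. The mean $\mu$ is unrestricted. The class shrinks as $\alpha$ grows, because the R\'enyi divergence is nondecreasing in its order.

A small gap is of little use if $T$ fluctuates wildly, so we also control $\|T-\log\mu\|_r$ for a given $r\in(1,2]$. The relevant exponent turns out to be
\begin{equation}\label{eq:gamma}
\gamma=\max\Big\{0,\ \frac1{\alpha-1}-\frac1{r-1}\Big\}.
\end{equation}
In this subsection and the next, constants depend only on $\alpha$ and $r$. We use the inequality of von Bahr and Esseen \cite{vbe}: if $D_i$ are martingale differences and $1\le a\le2$, then $\E|\sum_iD_i|^a\le2\sum_i\E|D_i|^a$.

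\begin{thm}\label{thm:upper}
Let $1<\alpha\le r\le2$. There are constants $C_1,C_2,C$ with the following property. For $0<\varepsilon\le1/4$, take
\[
A=\varepsilon^{-1/(r-1)},\qquad n=\lceil C_1\log(\Delta/\varepsilon)\rceil,\qquad m=n+\lceil\varepsilon^{-\gamma}\rceil,\qquad \ell\ge C_2\rho .
\]
Then, for every law in $\cP(\alpha,\rho,\Delta)$, the objective \eqref{eq:T} satisfies
\[
0\le\log\mu-\E T\le\varepsilon,\qquad
\|T-\log\mu\|_r\le\varepsilon+C\Big(\frac{\rho\,\varepsilon^{-\gamma}}{\ell m}\Big)^{(\alpha-1)/r}\le1 .
\]
\end{thm}

\begin{proof}
Multiplying the weights by $a>0$ adds $\log a$ to $T$, so we may assume $\mu=1$. We take $C_1,C_2\ge2$ large. The constants $C$ below do not depend on them. Put
\[
\delta=4(\rho/\ell)^{\alpha-1},\qquad
b=\delta A^{r-\alpha}m^{1-\alpha}=4\Big(\frac{\rho\,\varepsilon^{-\gamma}}{\ell m}\Big)^{\alpha-1}\le\delta .
\]
The choice of $C_2$ makes $\delta$ as small a constant as we need. Since $\E|W-1|^\alpha\le2\rho^{\alpha-1}$, the von Bahr--Esseen inequality gives $\E|X-1|^\alpha\le\delta$ for a block mean $X$. Concavity of the logarithm gives $\E\log(1/X)\le\Delta$, and so $\E|\log X|\le\Delta+2\E\log_+X\le3\Delta$.

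\textit{Step 1: a bad expansion point.} Let $G=\{|\log c|\le1/10\}$. For $u\ge1/10$ and small $\delta$, Markov's inequality gives $\P(|\log X|>u)\le\min(1/12,\,3\Delta/u)$. If $|\log c|>u$, then at least $n+1$ of the $2n+1$ block means satisfy $|\log X|>u$. Thus
\[
\P(|\log c|>u)\le\big(4\,\P(|\log X|>u)\big)^{n+1}\le3^{2-n}\min(1,12\Delta/u)^3 .
\]
Integrating, we obtain $\E[(1+|\log c|)^2;G^c]\le C\Delta^23^{-n}$. In particular, $\|\log c'\|_2\le C$. By \eqref{eq:crude}, the independence of $c$ and $c'$, and $m\le3n\varepsilon^{-\gamma}$,
\begin{equation}\label{eq:bad}
\|T\mathbf 1_{G^c}\|_2\le Cn^23^{-n/2}\Delta\,\varepsilon^{-\gamma-2/(r-1)}\le\varepsilon/4
\end{equation}
when $C_1$ is large. In Steps 2 to 4 we condition on a value of $c$ in $G$.

\textit{Step 2: one factor.} Since $B\ge4$, we have $cB-1\ge B/2$, and so
\begin{equation}\label{eq:cap}
0\le1-cv=\E(X-cB)_+\le\delta(B/2)^{1-\alpha}\le2b\varepsilon .
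\end{equation}
For small $\delta$, this gives $|\log(cv)|\le4b\varepsilon$, $|1-v|\le1/4$ and $h_j(v)\le2$.

The variable $V=\min(X/c,B)$ satisfies $|V-1/c|\le|X-1|/c$ and $|V-v|\le B$. Hence $\E|V-v|^\alpha\le C\delta$ and $\E|V-v|^r\le C\delta B^{r-\alpha}$. We apply the von Bahr--Esseen inequality to the average of $m_j\ge\max(1,m/j^2)$ copies of $V$. For $j\ge1$, it yields
\begin{equation}\label{eq:factor}
\E|V_j-v|^\alpha\le C\min(\delta,\ bj^2A^{\alpha-r}),\qquad \E|V_j-v|^r\le Cbj^2 .
\end{equation}
In particular, $\E|1-V_j|^\alpha\le1/2$ for small $\delta$. We also note that
\begin{equation}\label{eq:large}
|1-V_j|>1\quad\Longrightarrow\quad|1-V_j|\le\tfrac43|V_j-v| .
\end{equation}

\textit{Step 3: the products.} By independence, $\E|Y_j|^\alpha\le2^{-j}$. If $|Y_j|>1$, then one of its factors exceeds $1$ in modulus. A union bound with \eqref{eq:factor} and \eqref{eq:large} gives
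\[
\E[|Y_j|^\alpha;|Y_j|>1]\le\sum_{i=1}^j2^{1-j}\,\E[|1-V_i|^\alpha;|1-V_i|>1]\le Cbj^32^{-j}A^{\alpha-r}.
\]
We have $|y|^r\le|y|^\alpha$ for $|y|\le1$ and $|y|^r\le A^{r-\alpha}|y|^\alpha$ for $|y|\le A$. Therefore
\begin{equation}\label{eq:prod}
\E[|Y_j|^r;|Y_j|\le A]\le C(1+j)^32^{-j}\qquad(0\le j\le n).
\end{equation}
The event $\{\sigma\ge j\}$ is determined by $V_1,\ldots,V_{j-1}$ and implies $|Y_{j-1}|\le A$. So \eqref{eq:factor} and \eqref{eq:prod} give
\begin{equation}\label{eq:energy}
\sum_{j=1}^n\E\big[|Y_{j-1}|^r\,|V_j-v|^r;\ \sigma\ge j\big]\le Cb\sum_{j\ge1}j^52^{-j}\le Cb .
\end{equation}

\textit{Step 4: the martingale and the remainder.} From \eqref{eq:mart}, \eqref{eq:energy} and the von Bahr--Esseen inequality, $\E|M_\sigma-M_0|^r\le Cb$.

If $|Y_\sigma|>A$, then $|1-V_\sigma|>1$. Thus \eqref{eq:large} and \eqref{eq:energy} give
\[
\E[|Y_\sigma|^r;|Y_\sigma|>A]\le Cb,\qquad \E[|Y_\sigma|;|Y_\sigma|>A]\le CbA^{1-r}=Cb\varepsilon .
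\]
If $|Y_\sigma|\le A$, then $\sigma=n$, and by \eqref{eq:prod} this part of $Y_\sigma$ has $L^r$ norm at most $C2^{-n/4}$. The factor $\Lambda$ is independent of $Y_\sigma$, and $\|\Lambda\|_2\le C$ by \eqref{eq:crude}. Consequently,
\[
\E|S|\le Cb\varepsilon+C2^{-n/4},\qquad\|S\|_r\le Cb^{1/r}+C2^{-n/4}.
\]
For large $C_1$, the terms $C2^{-n/4}$ are at most $\varepsilon/4$.

We substitute these estimates into \eqref{eq:decomp}, integrate over $G$, and add \eqref{eq:bad}. The result is $-\E T\le Cb\varepsilon+\varepsilon/2$ and $\|T\|_r\le Cb^{1/r}+\varepsilon/2$. Taking $C_2$ large and recalling Theorem~\ref{thm:valid} completes the proof.
\end{proof}

The value of $\rho$ need not be known, since one can take the largest $\ell$ that the budget allows. By Theorem~\ref{thm:valid}, wrong guesses of $\alpha$, $\rho$ or $\Delta$ can loosen the bound but cannot invalidate it. In terms of the budget, the result reads as follows.

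\begin{cor}\label{cor:exp}
Let $1<\alpha\le2$ and $K\ge C\rho\log(2\Delta)$. There is a $K$-sample lower bound $T$ such that, on $\cP(\alpha,\rho,\Delta)$,
\[
0\le\log\mu-\E T\le e^{-\kappa K/\rho},\qquad\|T-\log\mu\|_\alpha\le C(\rho/K)^{1-1/\alpha}.
\]
In particular, for $\alpha=2$ the mean squared error is $O(\rho/K)$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $r=\alpha$, $\ell=\lceil C_2\rho\rceil$ and $\varepsilon=e^{-\kappa K/\rho}$. The number of weights used is $O(\rho\log(2\Delta)+\kappa K)$. We choose $\kappa$ small and then $C$ large, so that this number is at most $K$ and $\varepsilon\le1/4$. The norm estimate follows from $\ell m\ge\kappa K$.
\end{proof}

\subsection{Optimality for a Fixed Budget}\label{sec:lower}

The next theorem applies to all estimators, whether or not they are lower bounds.

\begin{thm}\label{thm:lower}
Let $\alpha>1$ and $1<r\le2$. There are $\kappa,\varepsilon_0>0$ such that the following holds for $\rho\ge3$, $\Delta\ge1$ and $0<\varepsilon\le\varepsilon_0$. If a possibly randomized function $T$ of $K$ weights satisfies $|\E T-\log\mu|\le\varepsilon$ and $\|T-\log\mu\|_r\le1$ on $\cP(\alpha,\rho,\Delta)$, then
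\[
K\ge\kappa\rho\,\big(\varepsilon^{-\gamma}+\log(\Delta/\varepsilon)\big).
\]
\end{thm}

\begin{proof}
Averaging over the randomization preserves both assumptions, so let $T$ be deterministic. The constant weight $W=1$ gives $|T(1,\ldots,1)|\le\varepsilon$. Note that $W\le\rho\mu$ implies $\E(W/\mu)^\alpha\le\rho^{\alpha-1}$, and that $W\ge1$ implies $\E\log(\mu/W)\le\log\mu$. Put $r'=r/(r-1)$.

\textit{Step 1: the term $\rho\log(1/\varepsilon)$.} For $u\in[1/2,1]$, let $W=\rho$ with probability $u/(\rho-1)$, and $W=1$ otherwise. This law belongs to the class and has mean $1+u$. The expectation $F(u)=\E_uT$ is a polynomial in $u$, which we extend to complex arguments.

Fix $u_0\in[1/2,1]$ and let $|u-u_0|=8$. Then $F(u)=\E_{u_0}[T\prod_{i=1}^KL(W_i)]$, where
\[
|L(\rho)|=\Big|\frac u{u_0}\Big|\le17,\qquad
|L(1)|=\Big|\frac{\rho-1-u}{\rho-1-u_0}\Big|\le1+\frac{16}{\rho-1}.
\]
Hence $\E_{u_0}|L(W)|^{r'}\le e^{C/\rho}$. Since $\|T\|_r\le2$, H\"older's inequality gives $|F(u)|\le2e^{CK/\rho}$. By Cauchy's estimate,
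\begin{equation}\label{eq:cauchy}
|F^{(k)}(u_0)|\le2\,k!\,8^{-k}e^{CK/\rho}\qquad(k\ge1,\ 1/2\le u_0\le1).
\end{equation}
The function $f(u)=F(u)-\log(1+u)$ is bounded by $\varepsilon$ on $[1/2,1]$. Its $k$th finite difference with step $1/(2k)$ is therefore at most $2^k\varepsilon$ in modulus. By the mean value theorem for finite differences, some $u_0\in[1/2,1]$ satisfies $|f^{(k)}(u_0)|\le(4k)^k\varepsilon\le11^kk!\,\varepsilon$. The $k$th derivative of $\log(1+u)$ at $u_0$ has modulus at least $(k-1)!\,2^{-k}\ge k!\,4^{-k}$. Together with \eqref{eq:cauchy}, this gives
\[
4^{-k}\le11^k\varepsilon+2\cdot8^{-k}e^{CK/\rho}.
\]
For $k=\lfloor\log_{44}(1/(2\varepsilon))\rfloor$ we obtain $e^{CK/\rho}\ge2^{k-2}$. Thus $K\ge\kappa\rho\log(1/\varepsilon)$ for small $\varepsilon$.

\textit{Step 2: the term $\rho\log\Delta$.} Let $W=1+\rho(e^\Delta-1)$ with probability $1/\rho$, and $W=1$ otherwise. This law belongs to the class and has $\log\mu=\Delta$. If all weights equal $1$, the error of $T$ is at least $\Delta-\varepsilon\ge\Delta/2$. So $(1-1/\rho)^K(\Delta/2)^r\le1$, which implies $K\ge(\rho-1)\log(\Delta/2)$. With Step 1, this proves the theorem for $\gamma=0$.

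\textit{Step 3: the term $\rho\varepsilon^{-\gamma}$.} Let $\alpha<r$, and consider the law
\begin{equation}\label{eq:spike}
\P(W=1+H)=t=1-\P(W=1),\qquad H=\Big(\frac{\rho^{\alpha-1}-1}{16\varepsilon}\Big)^{1/(\alpha-1)},\quad t=\frac{4\varepsilon}H .
\end{equation}
For small $\varepsilon$ we have $H\ge1$, $\mu=1+4\varepsilon$ and $\E W^\alpha\le1+16\varepsilon H^{\alpha-1}=\rho^{\alpha-1}$. So the law belongs to the class, and $\log\mu\ge3\varepsilon$. The probability that some weight differs from $1$ is at most $Kt$. By H\"older's inequality,
\[
2\varepsilon\le\E T\le\varepsilon+2(Kt)^{1/r'}.
\]
Since $H\ge\kappa\rho\,\varepsilon^{-1/(\alpha-1)}$, we conclude that $K\ge(\varepsilon/2)^{r'}H/(4\varepsilon)\ge\kappa\rho\,\varepsilon^{-\gamma}$.
\end{proof}

Theorems~\ref{thm:valid}--\ref{thm:lower} answer our first question. (For $\alpha>r$, we apply Theorem~\ref{thm:upper} to the larger class $\cP(r,\rho,\Delta)$.)

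\begin{cor}\label{cor:tight}
In the range of parameters of Theorem~\ref{thm:lower}, let $K^*$ be the least $K$ for which some $K$-sample lower bound has gap at most $\varepsilon$ and $\|T-\log\mu\|_r\le1$ on $\cP(\alpha,\rho,\Delta)$. Then
\[
K^*=\Theta\Big(\rho\,\big(\varepsilon^{-\gamma}+\log(\Delta/\varepsilon)\big)\Big).
\]
\end{cor}

Thus the requirement of being a lower bound for every admissible law costs only a constant factor. With bounded mean squared error ($r=2$), the dependence on $1/\varepsilon$ is logarithmic for $\alpha\ge2$ and is a power with exponent $(2-\alpha)/(\alpha-1)$ for $\alpha<2$.

\subsection{Unbiased Estimation with a Random Budget}\label{sec:unbiased}

We now remove the gap entirely. No assumption on $\log W$ is needed here, and the weights may vanish with positive probability.

\begin{thm}\label{thm:unbiased}
Let $\psi\colon\mathbb N\to[0,\infty)$ satisfy $\psi(k)/k\to0$. For every integer $m\ge1$ there is an estimator $U_m$ that depends only on $m$ and $\psi$ and has the following properties.
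\begin{enumerate}
\item[(a)] It uses a random number $N_m$ of weights, drawn independently of their values, with $\E N_m=m+O(m^{2/3})$ and $\E e^{\psi(N_m)}<\infty$.
\item[(b)] For every $W\ge0$ with $\mu>0$ and $\E W^2<\infty$, we have $\E U_m=\log\mu$ and $\var U_m<\infty$.
\item[(c)] For every such $W$, $\ \|U_m-\log\mu-(\overline W_m-\mu)/\mu\|_2=O(m^{-2/3})$. In particular,
\[
\lim_{m\to\infty}\E N_m\cdot\var U_m=\frac{\var W}{\mu^2}.
\]
\end{enumerate}
\end{thm}

The limit in (c) is the variance in the central limit theorem for the biased estimator $\log\overline W_m$. So unbiasedness is free to first order.

\begin{proof}
\textit{Step 1: construction.} Replacing $\psi$ by its running maximum, we may assume that it is nondecreasing. Choose integers $j_1<j_2<\cdots$ with $j_g\ge g$ such that $\psi(jg^2)\le j/2$ for all $j\ge j_g$. Let $g_j$ be the largest $g$ with $j_g\le j$, and let $g_j=1$ if there is none. Then $g_j\le j$, $g_j\uparrow\infty$, and $\psi(jg_j^2)\le j/2$ for large $j$.

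Put $\ell=\lceil m^{2/3}\rceil$ and $\ell_j=\ell g_j$. From disjoint groups of weights, form $X_1=\overline W_m$, a mean $X_j$ of $\ell_j$ weights for each $j\ge2$, and a mean $X_j'$ of $\ell_j$ weights for each $j\ge1$. Define
\[
c_j=\max\big(X_j',e^{-\sqrt{\ell_j}}\big),\qquad
Y_j=\prod_{i=1}^j\Big(1-\frac{X_i}{c_i}\Big),\qquad
d_j(y)=\int_0^\infty\frac1{y+s}\prod_{i=1}^j\frac{c_i}{c_i+s}\,ds .
\]
Let $R$ be independent of the weights, with $\P(R\ge j)=2^{1-j}$ for $j\ge1$. The estimator is
\begin{equation}\label{eq:U}
U_m=\log c_1-\sum_{j=1}^R2^{j-1}\,Y_j\,d_j(c_{j+1}).
\end{equation}
Up to the factor $\pm c_1\cdots c_j$, the coefficient $d_j(c_{j+1})$ is the divided difference of the logarithm at $c_1,\ldots,c_{j+1}$. For equal nodes it is $1/j$, as in \eqref{eq:T}.

\textit{Step 2: cost.} With $J=R+1$, we have $m\le N_m\le m+2\ell Jg_J$. Hence $\E N_m=m+O(\ell)$. Once $J$ exceeds a constant depending on $m$ and $\psi$, we have $N_m\le Jg_J^2$ and $\psi(N_m)\le J/2$. Since $\E e^{J/2}<\infty$, part (a) follows.

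\textit{Step 3: moments.} From here on, constants may depend on $\psi$ and the law of $W$, but not on $m$ or $j$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and Chernoff's method give
\[
\P(X_j'<\mu/2)\le\exp\big(-\ell_j\mu^2/(8\E W^2)\big).
\]
On this event, $c_j\ge e^{-\sqrt{\ell_j}}$ and $|c_j-\mu|\le\mu+1$. On its complement, $c_j\ge\mu/2$ and $|c_j-\mu|\le|X_j'-\mu|+e^{-\sqrt{\ell_j}}$. The displayed probability times $e^{2\sqrt{\ell_j}}$ is at most $C/\ell_j$. Therefore, for $a\in\{1,2\}$,
\begin{equation}\label{eq:nodes}
\E c_j^{-a}\le C,\qquad
\E\frac{(c_j-\mu)^2}{c_j^a}\le\frac C{\ell_j},\qquad
\E\frac{(c_j-X_j)^2}{c_j^a}\le\frac C{\ell_j}.
\end{equation}
The last estimate follows from the first two, because $X_j$ is independent of $c_j$, has mean $\mu$, and has variance at most $\var W/\ell_j$.

Dropping the factors with $i\ge2$ and applying the Cauchy--Schwarz inequality, we get $0<d_j(y)\le\sqrt{c_1/y}$. By independence and \eqref{eq:nodes},
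\begin{equation}\label{eq:terms}
\|Y_jd_j(c_{j+1})\|_2+\|Y_jd_j(\mu)\|_2\le e_j:=C^j\ell^{-j/2}\prod_{i=1}^jg_i^{-1/2}.
\end{equation}
Since $g_i\to\infty$, we have $\sum_{j\ge2}2^{j/2}e_j=O(1/\ell)$, however large the constant $C$ is. The $j$th term of \eqref{eq:U}, including the indicator of $\{R\ge j\}$, has $L^2$ norm at most $2^{j/2}e_j$. Also $\log c_1\in L^2$. So the series defining $U_m$ converges absolutely in $L^2$.

\textit{Step 4: unbiasedness.} Partial fractions give
\begin{equation}\label{eq:newton}
\log\frac{c_1}\mu=\Big(1-\frac\mu{c_1}\Big)d_1(\mu),\qquad
d_j(\mu)=d_j(c_{j+1})+\Big(1-\frac\mu{c_{j+1}}\Big)d_{j+1}(\mu).
\end{equation}
Put $z_j=\E[Y_jd_j(\mu)]$. Each $X_j$ has mean $\mu$ and is independent of the nodes and of the other $X_i$. Thus \eqref{eq:newton} yields $z_1=\E\log c_1-\log\mu$ and $z_j-z_{j+1}=\E[Y_jd_j(c_{j+1})]$. Since $z_j\to0$ by \eqref{eq:terms},
\[
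\E U_m=\E\log c_1-\sum_{j\ge1}(z_j-z_{j+1})=\log\mu .
\]

\textit{Step 5: efficiency.} The terms with $j\ge2$ in \eqref{eq:U} have total $L^2$ norm $O(1/\ell)$. By \eqref{eq:newton}, the rest of $U_m-\log\mu$ equals
\[
\Big(1-\frac\mu{c_1}\Big)\Big(1-\frac\mu{c_2}\Big)d_2(\mu)+(X_1-\mu)\frac{d_1(c_2)}{c_1}.
\]
The first summand has $L^2$ norm $O(1/\ell)$, by $d_2(\mu)\le\sqrt{c_1/\mu}$ and \eqref{eq:nodes}. The ratio $d_1(c_2)/c_1$ is independent of $X_1$ and lies between $1/c_1$ and $1/c_2$, so it is within $O(\ell^{-1/2})$ of $1/\mu$ in $L^2$. Hence the second summand is within $O((m\ell)^{-1/2})=O(1/\ell)$ of $(X_1-\mu)/\mu$. This proves (c).
\end{proof}

\begin{rem}
The other function studied in \cite{chopin} is the reciprocal. If \eqref{eq:newton} is replaced by the identity $1/\mu=1/c+(1-\mu/c)/\mu$, then Steps 3 and 4 show that $1/c_1+\sum_{j=1}^R2^{j-1}Y_j/c_{j+1}$ is an unbiased estimator of $1/\mu$ with finite variance. Its cost and assumptions are those of Theorem~\ref{thm:unbiased}.
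\end{rem}

The condition $\psi(k)/k\to0$ cannot be relaxed to linear growth, even if the budget adapts to the data. By a \textit{sequential estimator} we mean a stopping time $N$ for the weights and an independent random seed, together with an output $U$ determined by the seed and $W_1,\ldots,W_N$.

\begin{thm}\label{thm:noexp}
Suppose that a sequential estimator satisfies $N<\infty$ almost surely, $\E U=\log\mu$ and $\var U<\infty$ for every finite-variance law on $(0,\infty)$. Let $P$ be any such law with $\E_Pe^{\lambda W}=\infty$ for all $\lambda>0$. Then $\E_Pe^{\lambda N}=\infty$ for all $\lambda>0$.
\end{thm}

\begin{proof}
Let $\mu$ be the mean of $P$. Fix $H\ge4\mu$, and put $\tau=2\mu/H\le1/2$ and $\eta=P(W>H)\in(0,\tau)$. Let $P_0$ and $P_1$ be the law $P$ conditioned on $W\le H$ and on $W>H$, respectively. Put $P_t=(1-t)P_0+tP_1$, so that $P=P_\eta$. The mean of $P_t$ is $\mu_t=\mu_0+t(\mu_1-\mu_0)$, where $0<\mu_0\le\mu$ and $\mu_1>H$. This affine function of $t$ has a zero of modulus less than $\tau$.

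Let $J$ be the number of weights above $H$ among $W_1,\ldots,W_N$. A change of measure on each event $\{N=k\}$ gives, for $0<t<1$,
\[
\log\mu_t=\E_\tau[UL_t],\qquad L_t=\Big(\frac t\tau\Big)^J\Big(\frac{1-t}{1-\tau}\Big)^{N-J}.
\]
For complex $t$ with $|t|<\tau$, we have $|L_t|\le(\frac{1+\tau}{1-\tau})^N\le e^{3\tau N}$. Suppose that $\E_\tau e^{6\tau N}<\infty$. Then $|U|e^{3\tau N}$ is integrable under $P_\tau$, so $F(t)=\E_\tau[UL_t]$ is holomorphic on the disc $|t|<\tau$. By the identity theorem, $e^{F(t)}=\mu_t$ on the whole disc. This is impossible, because $\mu_t$ has a zero there. Hence
\[
\sum_ke^{6\tau k}P_\tau(N=k)=\infty .
\]
A Chernoff bound for the first $k$ weights gives $P_\tau(N=k,\,J>9\tau k)\le e^{(e-1)\tau k-9\tau k}\le e^{-7\tau k}$. So the series still diverges when its events are restricted to $J\le9\tau k$. On these events $L_\eta\ge\eta^{9\tau k}$, and therefore
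\[
\E_Pe^{\lambda_HN}=\infty,\qquad\lambda_H=\frac{2\mu}H\Big(6+9\log\frac1{P(W>H)}\Big).
\]
Since $W$ has no exponential moment under $P$, we have $\liminf_{H\to\infty}\lambda_H=0$.
\end{proof}

These two theorems answer our second question. The drawback noted in \cite{chopin} cannot be repaired by a better pilot run as long as the cost keeps a geometric tail. It disappears under an arbitrarily small subexponential relaxation of that tail.

\section{Applications}\label{sec:applications}

We illustrate the results on two standard weight distributions, compare them with importance-weighted bounds, and draw a consequence for maximum likelihood estimation.

\subsection{Examples of Unbounded Weights}

\paragraph{Gaussian Proposal} Let the posterior be $\text{Normal}(0,1)$ and the proposal be $\text{Normal}(0,s^2)$ with $0<s<1$. The weights are admissible and unbounded, and a Gaussian integral shows that $\E W^\alpha<\infty$ exactly when $\alpha<1/(1-s^2)$. Corollary~\ref{cor:exp} gives an exponentially small gap for every $s$, although the weights have infinite variance for $s^2\le1/2$. For $s^2>1/2$ it applies with $\alpha=2$ and $\rho=s^2/\sqrt{2s^2-1}$.

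\paragraph{Log-normal Weights} If $\log W$ is Gaussian with variance $s^2>0$, then we can take $\alpha=2$, $\rho=e^{s^2}$ and $\Delta=\max(1,s^2/2)$. Gap $\varepsilon$ is reached with $O(e^{s^2}\log(\Delta/\varepsilon))$ weights. Theorem~\ref{thm:unbiased} removes the gap with, for example, $\E e^{N/\log(2+N)}<\infty$. By Theorem~\ref{thm:noexp}, no estimator with the guarantee in Theorem~\ref{thm:unbiased}(b) has an exponential cost moment under this law.

\subsection{Comparison with Importance-Weighted Bounds}

The IWAE gap dominates $\mathrm{KL}(Q\|\pi)$, where $\pi$ is the posterior and $Q$ is the law of a draw resampled from the $K$ proposals \cite{domke}. No objective with this property can attain our rates, whatever the rule for selecting the draw. The reason is the barrier for approximate rejection sampling \cite{block}, which is easy to see here.

Take the law \eqref{eq:spike} with $1<\alpha\le2$, $\rho\ge3$ and small $\varepsilon$. The posterior probability of the large weight is $t(1+H)/\mu\ge8\varepsilon/3$. If $K\le H/3$, any rule selects it with probability at most $Kt\le4\varepsilon/3$. Bounding the divergence below by the squared Hellinger distance, we get
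\[
\mathrm{KL}(Q\|\pi)\ge\big(\sqrt{8/3}-\sqrt{4/3}\big)^2\varepsilon>\varepsilon/5 .
\]
Thus all such objectives need $\Omega(\rho\,\varepsilon^{-1/(\alpha-1)})$ samples. Table~\ref{tab:rates} compares this with Corollary~\ref{cor:tight}.

\begin{table}[ht]
\centering
\caption{Number of weights needed for gap $\varepsilon$ on $\cP(\alpha,\rho,\Delta)$, for fixed $\Delta$.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
 & $\alpha=2$ & $1<\alpha<2$\\
\midrule
IWAE and other resampling bounds & $\Omega(\rho/\varepsilon)$ & $\Omega(\rho\,\varepsilon^{-1/(\alpha-1)})$\\
Optimal bound, error bounded in $L^2$ & $\Theta(\rho\log(1/\varepsilon))$ & $\Theta(\rho\,\varepsilon^{1-1/(\alpha-1)})$\\
Optimal bound, error bounded in $L^\alpha$ & $\Theta(\rho\log(1/\varepsilon))$ & $\Theta(\rho\log(1/\varepsilon))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Maximum Likelihood Estimation}

Consider data $x_1,\ldots,x_D$ with $D\ge2$, a model $p_\theta(x,z)$, and proposals $q_\phi(z|x)$ for which all weight laws are admissible. Let $\mathcal L(\theta,\phi)$ be the sum over the data points of the expectation of \eqref{eq:T}.

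\begin{cor}\label{cor:mle}
Let $\theta^*$ maximize the likelihood. Suppose that, for some $\phi^*$, the weights of every data point at $(\theta^*,\phi^*)$ have laws in $\cP(2,\rho,\Delta)$. Then, with $K=O(\rho\log(D\Delta))$, every maximizer $(\hat\theta,\hat\phi)$ of $\mathcal L$ satisfies
\[
\sum_{i=1}^D\log p_{\hat\theta}(x_i)\ge\sum_{i=1}^D\log p_{\theta^*}(x_i)-\frac1D .
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:valid}, the left side is at least $\mathcal L(\hat\theta,\hat\phi)\ge\mathcal L(\theta^*,\phi^*)$. It remains to apply Theorem~\ref{thm:upper} at $(\theta^*,\phi^*)$ with $\alpha=r=2$ and $\varepsilon=D^{-2}$.
\end{proof}

Because the objective never overshoots, the moment condition is needed at only one parameter value. In regular parametric models, a consistent near-maximizer of this accuracy has the same limit law as the maximum likelihood estimator \cite[Theorem~5.23]{vdv}. The corresponding guarantee for the IWAE objective \cite[Theorem~3]{cherief}, which is proved under different regularity assumptions, requires $K$ to grow faster than $\sqrt D$.

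\section{Conclusions}

We determined how many unbounded importance weights are needed to remove Jensen's gap from a log-likelihood estimate. With a fixed budget, a stopped Taylor expansion is always a lower bound and attains the optimal sample complexity, which is logarithmic in the accuracy for finite-variance weights. With a random budget, a Newton series with estimated nodes is exactly unbiased for all finite-variance weights. Its cost tail can decay at any subexponential rate, and an exponential rate is impossible.

\paragraph{Limitations} The results are theoretical. We did not optimize the constants or run experiments, and the IWAE may be tighter for small $K$. The objective \eqref{eq:T} is discontinuous in the weights, and we do not analyze gradient estimators for it. The constant in Theorem~\ref{thm:unbiased}(c) depends on the weight distribution, including its scale, so the variance for small $m$ can be very large. Finally, our impossibility results concern methods that see only independent weights. They do not cover methods that adapt the proposal or use the structure of the model.

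\begin{thebibliography}{99}\small

\bibitem{bamler} R.~Bamler, C.~Zhang, M.~Opper, and S.~Mandt. Perturbative black box variational inference. In \emph{NeurIPS}, 2017.

\bibitem{bcg} J.~Blanchet, N.~Chen, and P.~Glynn. Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. In \emph{Winter Simulation Conference}, 2015.

\bibitem{bg} J.~Blanchet and P.~Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In \emph{Winter Simulation Conference}, 2015.

\bibitem{block} A.~Block and Y.~Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. In \emph{COLT}, 2023.

\bibitem{bubeck} S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 59(11), 2013.

\bibitem{burda} Y.~Burda, R.~Grosse, and R.~Salakhutdinov. Importance weighted autoencoders. In \emph{ICLR}, 2016.

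\bibitem{cherief} B.-E.~Ch\'erief-Abdellatif, R.~Douc, A.~Doucet, and H.~Marival. On the asymptotics of importance weighted variational inference. arXiv:2501.08477, 2025.

\bibitem{chopin} N.~Chopin, F.~R.~Crucinio, and S.~S.~Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.

\bibitem{domke} J.~Domke and D.~Sheldon. Importance weighting and variational inference. In \emph{NeurIPS}, 2018.

\bibitem{jiao} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory}, 61(5), 2015.

\bibitem{kingma} D.~P.~Kingma and M.~Welling. Auto-encoding variational Bayes. In \emph{ICLR}, 2014.

\bibitem{koltchinskii} V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.

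\bibitem{luo} Y.~Luo, A.~Beatson, M.~Norouzi, J.~Zhu, D.~Duvenaud, R.~P.~Adams, and R.~T.~Q.~Chen. SUMO: Unbiased estimation of log marginal probability for latent variable models. In \emph{ICLR}, 2020.

\bibitem{maddison} C.~J.~Maddison, D.~Lawson, G.~Tucker, N.~Heess, M.~Norouzi, A.~Mnih, A.~Doucet, and Y.~W.~Teh. Filtering variational objectives. In \emph{NeurIPS}, 2017.

\bibitem{mazur} M.~Mazur, T.~Dziarmaga, P.~Ko\'scielniak, and \L.~Struski. Tight bounds for Jensen's gap with applications to variational inference. arXiv:2502.03988, 2025.

\bibitem{mcleish} D.~McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications}, 17(4), 2011.

\bibitem{moka} S.~B.~Moka, D.~P.~Kroese, and S.~Juneja. Unbiased estimation of the reciprocal mean for non-negative random variables. In \emph{Winter Simulation Conference}, 2019.

\bibitem{nacu} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15(1A), 2005.

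\bibitem{nowozin} S.~Nowozin. Debiasing evidence approximations: On importance-weighted autoencoders and jackknife variational inference. In \emph{ICLR}, 2018.

\bibitem{rhee} C.-H.~Rhee and P.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5), 2015.

\bibitem{shi} Y.~Shi and R.~Cornish. On multilevel Monte Carlo unbiased gradient estimation for deep latent variable models. In \emph{AISTATS}, 2021.

\bibitem{vdv} A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{vbe} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36(1), 1965.

\bibitem{wu} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62(6), 2016.

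\bibitem{zhou} F.~Zhou, P.~Li, and C.-H.~Zhang. High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591, 2021.

\end{thebibliography}

\end{document}
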